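# Nearly Tight Revenue Loss in Robust Dynamic Mechanism Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who links repeated auctions needs a forecast of the buyer's future valuations, and an inaccurate forecast gives the buyer a reason to misreport today. We determine, up to polylogarithmic factors, how much revenue this costs. With estimation error $\Delta$, $T$ stages, and a buyer who looks about $H$ stages ahead, the minimax loss against the optimal clairvoyant mechanism is $\tilde\Theta(\min\{\Delta^{1/2}H^{1/4},\Delta^{1/3}\}\,T)$. The previous bound, $O(\Delta^{1/3}T)$, required a fixed discount factor below one, a single item per stage, and bounded densities. Our mechanism loses $\tilde O(\Delta^{1/2}T)$ for every fixed discount factor below one, and $\tilde O(\Delta^{1/3}T)$ with no discounting at all. It allows arbitrary combinatorial valuations, needs no density bound, and is ex-post individually rational under every best response. The lower bound holds for all mechanisms with this property, already with one item per stage.

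## 1. Introduction

Online advertising platforms sell to the same buyers many times. A dynamic mechanism takes advantage of this by letting the surplus that a buyer earns in one auction pay for better terms in later ones. When the value distributions are known, the optimal way to do so is well understood: the seller maintains a single number, the buyer's balance, and solves a dynamic program over it (Ashlagi et al., 2016; Mirrokni et al., 2016). The buyer is willing to reveal her balance because her expected future utility does not depend on it. This indifference is lost once the seller's distributions are wrong.

Deng, Lahaie, and Mirrokni (2020) showed that the damage can be contained. If the valuation at each stage is estimated within a $\Delta$ fraction of its range, their mechanism loses $O(\Delta^{1/3}T)$ against the optimal clairvoyant mechanism (their Theorem 4.9). The theorem assumes one item per stage, bounded densities, and a discount factor $\gamma<1$. Keeping track of $\gamma$ in their Claim D.1 gives $O((\Delta/(1-\gamma))^{1/3}T)$, which is vacuous for a patient buyer. They ask whether the loss can be reduced, and whether it has a lower bound.

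We answer both questions in a more general model. Let $H$ bound the buyer's patience, so that $H=\min\{T,\lceil 1/(1-\gamma)\rceil\}$ under geometric discounting, and let

$$\rho=\min\{\Delta^{1/2}H^{1/4},\ \Delta^{1/3}\}.$$

Our main result is *a dynamic mechanism with revenue loss $O(\rho T\log^5(1/\Delta))$* (Theorem 4.7). In the setting of Deng et al. (2020), the exponent of $\Delta$ improves from $1/3$ to $1/2$. The exponent $1/3$ remains available, uniformly in $T$, when the buyer does not discount. Each stage may offer any number of items with arbitrary valuations over bundles, and the loss does not depend on that number. The estimates need only be close in Wasserstein distance.

We then prove that *every mechanism that is ex-post individually rational under strategic play loses $\Omega(\rho T/\log^{1/4}(1/\Delta))$* on some instance (Theorem 5.1). Thus patience raises the loss by a factor of $H^{1/4}$ until $H$ reaches $\Delta^{-2/3}$, and has no further effect.

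### Related Work

The closest work is that of Deng et al. (2020), which follows a robust non-clairvoyant mechanism with a constant-factor guarantee (Deng et al., 2019). We use three of their ideas: approximate balance independence bounds the gain from misreporting, a small share of random posted prices makes misreporting costly, and shifting the state upward absorbs errors. Their loss comes from paying for the worst possible misreport at every stage. We avoid this payment by estimating the buyer's surplus with almost no bias, which leaves only the cost of variance.

**Dynamic Mechanism Design.** Our benchmark, and its description by promised utilities, come from Ashlagi et al. (2016) and Mirrokni et al. (2016). Agrawal et al. (2018) study robustness to the buyer's behavior, and Braverman et al. (2021) obtain constant approximations under limited liability with adversarial values. Our lower bound uses the cyclical monotonicity argument of Rochet (1987), applied jointly to priors and valuations.

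**Misspecified Priors and Price Learning.** For static mechanisms, robustness to prior error is studied by Brustle et al. (2020) and Hart & Nisan (2025). We use the price discounting argument that Balcan et al. (2008) attribute to Nisan. Amin et al. (2013) and Golrezaei et al. (2019) learn prices from strategic buyers, against static benchmarks.

**Unbiased Estimation.** Our balance update is the randomized telescoping estimator of McLeish (2011) and Rhee & Glynn (2015), a relative of multilevel Monte Carlo (Giles, 2008). There, fine corrections are used rarely to save computation. Here, they are used rarely so that the buyer has little reason to manipulate them. Our potential function is inspired by the classical square-root bound on the variation of a bounded martingale (Mertens & Zamir, 1977).

## 2. Preliminaries

A seller (he) faces one buyer (she) for $T\ge2$ stages. Stage $t$ has $m_t$ bundles and a public scale $a_t>0$, with $\sum_ta_t=T$. The buyer privately learns $v_t\in[0,a_t]^{m_t}$ at the start of stage $t$. The vectors $v_t\sim F_t$ are independent across stages, and their coordinates may be correlated. An allocation is a vector $x\ge0$ with $\|x\|_1\le1$. At a payment $p\in\mathbb R$, it gives utility $v_t\cdot x-p$. The single-item model is the case $m_t=1$.

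A mechanism receives a message at each stage and chooses an allocation and a payment, possibly at random. Its revenue is the expected undiscounted sum of payments.

**Estimated Distributional Information.** The buyer knows $F=(F_1,\dots,F_T)$. The seller knows estimates $\hat F_t$ on the same domains, and an error bound $\Delta$.

**Assumption 2.1.** *For each $t$, some coupling of $v_t\sim F_t$ and $\hat v_t\sim\hat F_t$ satisfies $\mathbb E\|v_t-\hat v_t\|_\infty\le\Delta a_t$.*

Deng et al. (2020) require this bound for every draw, rather than in expectation. We write $\hat{\mathbb E}$ for expectation under the estimate for the current stage.

**Utility-maximizing Buyer.** The buyer gives weight $\gamma_t>0$ to her utility at stage $t$. A *best response* maximizes her expected weighted remaining utility after every history and for every current valuation. The seller does not know the weights. He knows only an integer $H\in[1,T]$ with the following property.

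**Assumption 2.2.** *For all $s\ge t$, $\gamma_s/\gamma_t\le\min\{1,e^{1-(s-t)/H}\}$.*

Geometric discounting satisfies this whenever $H\ge1/(1-\gamma)$. Every nonincreasing sequence satisfies it with $H=T$.

**Participation Constraints.** A strategy is *ex-post IR* in a mechanism if

$$\sum_{t=1}^T(v_t\cdot x_t-p_t)\ge0 \qquad\text{(ex-post IR)}$$

for all true valuations and all outcomes of the seller's randomization. We require this of the strategy that the buyer actually plays. Deng et al. (2020) state it for truthful bids. Their mechanism meets our requirement after a lump-sum payment of $O(\Delta^{1/3}T)$, their bound on the total misreport.

**Benchmark.** Let $\mathrm{OPT}(F)$ be the supremum of revenue over direct mechanisms in which truthful reporting is ex-post IR and is a best response for a buyer with distributions $F$ and equal weights. Bank account mechanisms attain this supremum (Mirrokni et al., 2016), so it is the clairvoyant benchmark of Deng et al. (2020).

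**Parameters.** Throughout the upper bound we use

$$K=\lceil3\log_2(1/\Delta)\rceil,\qquad \lambda=K^4\rho,\qquad R=\lambda T,\qquad S=\Delta^{-2},$$

$$A_t=\sum_{s\ge t}\min\{1,e^{1-(s-t)/H}\}\,a_s,\qquad D_t=2\Delta A_t,\qquad \beta_t=\lambda(a_t+A_t/H).$$

Since $A_t\le T$ and $\sum_tA_t\le3HT$, we have $\beta_t\le2R$ and $\sum_t\beta_t\le4R$. Also $\Delta\le\lambda^2/K^8$. We assume that $\Delta$ is below a small absolute constant, so that $K$ is large and $\lambda\le1/2$. For larger $\Delta\le 1/2$, selling nothing meets our bound. All hidden constants are absolute, and $\tilde O$ hides only powers of $\log(1/\Delta)$.

### 2.1. Menus

A *menu* for stage $t$ is a compact set $\mathcal M$ of options $(x,p)$, with $p\in[0,a_t]$, that contains $(0,0)$. Let $u_{\mathcal M}(v)=\max_{(x,p)\in\mathcal M}(v\cdot x-p)$, and let $w_{\mathcal M}(v)$ be the largest welfare $v\cdot x$ among the maximizers. Both take values in $[0,a_t]$. The function $u_{\mathcal M}$ is 1-Lipschitz in $\|\cdot\|_\infty$, and $w_{\mathcal M}$ is upper semicontinuous. We need Nisan's argument in the following form.

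**Lemma 2.3.** *Let $\mathcal M'$ be $\mathcal M$ with all prices multiplied by $1-\lambda$. Then $u_{\mathcal M}\le u_{\mathcal M'}\le u_{\mathcal M}+\lambda a_t$. If $x'$ is the allocation of an option that is optimal for $v'$ in $\mathcal M'$, then $v'\cdot x'\ge w_{\mathcal M}(v)-3\|v-v'\|_\infty/\lambda$ for every $v$.*

## 3. Smoothed Bank Account Program

Our mechanism adds noise to the balance, so we need a value function with controlled curvature. We obtain one by replacing the requirement of a nonnegative balance with an exponential penalty (Section 3.1). We then introduce a potential that pays for the noise (Section 3.2). The proofs are in Appendix B.

### 3.1. Revenue of the Smoothed Program

**Definition 3.1** (Smoothed Program)**.** *For $y\in\mathbb R$, let $V_T(y)=-(T/\Delta)e^{-y/R}$ and*

$$V_{t-1}(y)=\sup_{\mathcal M}\ \hat{\mathbb E}\Big[w_{\mathcal M}(v)+V_t\big(y+u_{\mathcal M}(v)-\hat{\mathbb E}u_{\mathcal M}\big)\Big].\tag{1}$$

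Thus $V_t(y)$ is the penalized future welfare from balance $y$, when the buyer pays her estimated expected surplus as a fee at each stage.

**Lemma 3.2.** *Each $V_t$ is concave, nondecreasing, and continuously differentiable. For all $y$ and all $h\ge0$,*

$$V_T(y)\le V_t(y)\le V_T(y)+\sum_{s>t}a_s,\qquad V_t'(y+h)\ge e^{-h/R}V_t'(y),\qquad RV_t'(y)\le T-V_t(y).$$

Although it uses only the estimates, the program competes with the benchmark for the true distributions.

**Lemma 3.3.** *The function $V_0(y)-y$ has a maximizer $y_0\ge0$ over $\mathbb R$, and $V_0(y_0)-y_0\ge\mathrm{OPT}(F)-O(KR)$.*

### 3.2. A Potential for the Balance

Noise is costly at stages where the slope of $V_t$ depends strongly on the buyer's valuation. Along an optimal trajectory, the average slope over a window of any fixed length is a supermartingale, so it cannot move much at many stages. The potential turns this observation into a stage-by-stage inequality.

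Let $f_t(y)=V_t(y)+y$. By Lemma 3.2, for $y,h\ge0$,

$$1\le f_t'(y)\le S,\qquad f_t'(y+h)\ge e^{-h/R}f_t'(y).\tag{2}$$

For integers $|j|\le K+1$, let

$$h_j=2^jR,\qquad q^t_j(y)=\frac{f_t(y+h_j)-f_t(y)}{h_j}.$$

A vector $q$ is *admissible* if $q=q^t(y)$ for some $t$ and some $y\ge0$.

**Definition 3.4** (Potential)**.** *For $y\ge0$, let $\Phi_t(y)=V_t(y)-\phi(q^t(y))$, where*

$$\phi(q)=R\Big[q_0\ln\frac{eS}{q_0}+4\sum_j\min\{1,2^j\}\,q_j-\sum_{j\le K}\frac{(q_j-q_{j+1})^2}{q_0}\Big].$$

**Lemma 3.5.** *Let $q,\bar q$ be admissible, and let $\bar\phi$ be the affine function tangent to $\phi$ at $\bar q$.*

*(a) We have $\nabla\phi(q)\ge0$, $\ 1+\sum_j\partial_j\phi(q)/h_j\le10K$, and $\phi(q)\ge\nabla\phi(q)\cdot q\ge0$. Moreover, $\phi(q^0(y_0))=O(KR)$.*

*(b) If $q=q^t(y)$, then for every $j$,*

$$\bar\phi(q)-\phi(q)\ge\frac{Rf_t'(y)}{12K}\Big(\ln\frac{q_j+q_0}{\bar q_j+\bar q_0}\Big)^2.$$

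Now fix a stage $t$ and a balance $y\ge0$. Choose a menu $\mathcal M^*$ within $\Delta a_t$ of the supremum in (1), with utility $u^*$ and welfare $w^*$. With $\bar q=q^{t-1}(y)$, define

$$y^\circ(v)=y+u^*(v)-\hat{\mathbb E}u^*,\qquad \Psi(z)=V_t(z)-\bar\phi(q^t(z))\quad(z\in\mathbb R).\tag{3}$$

**Lemma 3.6.** *(a) $\hat{\mathbb E}[w^*+\Psi(y^\circ)]\ge\Phi_{t-1}(y)-10K\Delta a_t$.*

*(b) $\Psi'\ge V_t'$, and the positive part $\Psi^+$ is $(10K/\lambda)$-Lipschitz.*

*(c) If $Z\ge0$ is a bounded random variable and $Y\ge\mathbb EZ$ is a number, then $\Phi_t(Y)-\mathbb E\Phi_t(Z)\le10K\,(f_t(Y)-\mathbb Ef_t(Z))$.*

Part (a) needs only $\Psi$, while Lemma 3.5(b) gives $\Phi_t\ge\Psi$. We spend the difference on noise. For $z\ge0$, define the *tolerance*

$$\epsilon(z)=\frac{\beta_tf_t'(z)+\Phi_t(z)-\Psi(z)}{10K^2}\ \ge\ \frac{\lambda a_t}{10K^2}\ \ge\ a_tS2^{-K}.\tag{4}$$

## 4. Robust Bank Account Mechanism

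We first show how to elicit the next balance, then bound the buyer's misreports, and finally compute the revenue. Proofs omitted here are in Appendix C.

### 4.1. Eliciting the Balance

Keep $t$ and $y$ fixed, and write $f=f_t$. Suppose that the balance the buyer can afford is a private number $Y\in[b,b+a_t]$, where $b\ge0$ is known. We locate $Y$ by a search over overlapping intervals, which tolerates wrong answers near a threshold.

A *node* of level $k\in\{0,\dots,K\}$ is an interval $I=[l,l+g]\subseteq[b,b+a_t]$ with $g=a_t2^{-k}$ and $l\in b+(g/2)\mathbb Z$. A node of level $k<K$ is *internal*. Its left, middle, and right children have length $g/2$ and begin at $l$, $l+g/4$, and $l+g/2$.

For an internal node, let $h(I)$ be the largest $h\in\{h_{-K},\dots,h_K\}$ such that

$$g\,\big(f'(l)-f'(l+h)\big)\le\min_{z\in I}\epsilon(z).\tag{5}$$

The choice $h_{-K}$ qualifies by (2) and (4). Let $\pi(I)=\min\{1,Kg/h(I)\}$.

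**Definition 4.1** (Balance Lottery)**.** *Each internal node $I=[l,l+g]$ has two tests, with thresholds $l+3g/8$ and $l+5g/8$. Each has weight $8D_t\pi(I)/g$. The buyer accepts or rejects all tests simultaneously.*

*Her answers define a path $I_0\supset\dots\supset I_K$ from the root. At each node, the path moves right if the upper test is accepted, to the middle if only the lower test is accepted, and left otherwise. Let $l_k$ be the left endpoint of $I_k$. The seller then draws $\omega$ uniformly from $[0,1]$ and sets*

$$Z=b+\sum_{k<K}\frac{l_{k+1}-l_k}{\pi(I_k)}\,\mathbf 1\{\omega\le\pi(I_k)\}.$$

The answers at $I$ affect $Z$ with probability at most $\pi(I)$, so small weights will keep them accurate. Condition (5) keeps the resulting jumps affordable.

**Lemma 4.2.** *Along every path, $\pi(I_k)$ is nonincreasing, $Z\ge b$, and $\mathbb EZ=l_K$. If $Y\in I_K$, then $f(Y)-\mathbb Ef(Z)\le K\epsilon(Y)$.*

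The two terms in $\rho$ come from two ways of adding up the weights.

**Lemma 4.3.** *The total weight of the tests is $O(K^6)\cdot\min\{\Delta/\lambda^2,\ \Delta\sqrt H/\lambda\}$, which is at most $\lambda$.*

### 4.2. Misreport from the Buyer

A test is implemented as an offer to buy a further share of the stage menu.

**Definition 4.4** (Robust Mechanism)**.** *The seller pays the buyer $y_0$ and sets her balance to $y_0$. At stage $t$, with balance $y$, he pays her a subsidy $c_t=\beta_t+4\lambda a_t$. If $V_{t-1}(y)<0$, nothing is sold and the balance is unchanged. Otherwise:*

*(1) Take $\mathcal M^*$ as in (3). Let $\sigma=(\hat{\mathbb E}u^*-y)^+$ and $b=(y-\hat{\mathbb E}u^*)^+ +\beta_t$. Add $\sigma$ to every price in $\mathcal M^*$, delete the options priced above $a_t$, restore $(0,0)$, and multiply all prices by $1-\lambda$. Call the result $\mathcal M$. Write $u=u_{\mathcal M}$ and $Y(v)=b+u(v)$.*

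*(2) Construct the tests for $[b,b+a_t]$, with thresholds $\theta_i$ and weights $\alpha_i$. Charge the fee $\hat{\mathbb E}\bar u$, where*

$$\bar u(v)=(1-\lambda)u(v)+\sum_i\alpha_i\,(Y(v)-\theta_i)^+.$$

*(3) The buyer selects $(x,p)\in\mathcal M$ and a set $\mathcal A$ of accepted tests. With $\mu=1-\lambda+\sum_{i\in\mathcal A}\alpha_i$, she receives $\mu x$ and pays $\mu p+\sum_{i\in\mathcal A}\alpha_i(\theta_i-b)$.*

*(4) Run the balance lottery, pay the buyer $Z-l_K$ (which may be negative), and set the balance to $Z$.*

Lemma 4.3 gives $\mu\le1$, so the allocation is feasible. The menus are compact and only finitely many balances are reachable, so best responses exist by backward induction.

Call a strategy *accurate* if, whenever a menu is offered, it selects an option optimal for $v_t$ and produces a path with $Y(v_t)\in I_K$.

**Lemma 4.5.** *Every best response is accurate. Under any strategy, the buyer's expected utility at stage $t$, given the past, is at most $c_t+\Delta a_t$.*

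### 4.3. Final Guarantee

**Lemma 4.6.** *Under an accurate strategy, the buyer's cumulative utility is at least her balance after every stage. If stage $t$ begins with balance $y$ and ends with balance $y'$, then, given the past,*

$$\mathbb E\big[v_t\cdot x_t+\Phi_t^+(y')\big]\ge\Phi_{t-1}^+(y)-\beta_t-2\lambda a_t.$$

**Theorem 4.7.** *The mechanism of Definition 4.4 depends only on the scales, $\hat F$, $\Delta$, and $H$. Under Assumptions 2.1 and 2.2, every best response is ex-post IR and yields revenue at least*

$$\mathrm{OPT}(F)-O\Big(\min\{\Delta^{1/2}H^{1/4},\Delta^{1/3}\}\cdot T\log^5\frac1\Delta\Big).$$

*Proof.* Best responses are accurate and balances are nonnegative, so Lemma 4.6 gives ex-post IR. Since $\Phi_T\le V_T<0$, summing the inequality of Lemma 4.6 shows that expected welfare is at least $\Phi_0(y_0)-6R$. By Lemma 3.5(a), this is $V_0(y_0)-O(KR)$.

By Lemma 4.5, the buyer's expected total utility is at most $y_0+\sum_t(c_t+\Delta a_t)\le y_0+9R$. Revenue is welfare minus utility, so Lemma 3.3 bounds the loss by $O(KR)=O(K^5\rho T)$. □

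**Remark 4.8.** *The seller can instead ask the buyer for $F$ and her weights at the outset, ask for $v_t$ at each stage, and play the corresponding best response for her. In this direct version, truthful reporting is exactly optimal and ex-post IR, with the same revenue.*

## 5. Lower Bound on the Revenue Loss

The next theorem allows arbitrary messages, including a report of the prior before the first stage.

**Theorem 5.1.** *Let $\Delta$ be sufficiently small, $T\ge2$, and $1\le H\le T$. There is an instance with one item per stage, estimates $\hat F$, publicly known weights satisfying Assumption 2.2, and two possible true sequences $F^+,F^-$, with the following properties. Each $F^\pm$ can be coupled with $\hat F$ so that $|v_t-\hat v_t|\le\Delta a_t$ always. For every mechanism and every pair of ex-post IR best responses for $F^+$ and $F^-$, the revenue loss for one of the two is*

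$$\Omega\Big(\min\{\Delta^{1/2}H^{1/4},\Delta^{1/3}\}\cdot T\Big/\log^{1/4}\frac1\Delta\Big).$$

The instance has about $\min\{H,\Delta^{-2/3}\}$ items with known uniform distributions, followed by one item with an uncertain distribution. A nearly optimal mechanism must allocate the early items almost always, so slightly distorting their values costs the buyer very little. It must also make the last allocation depend on the sum of the early values. One type of buyer then gains by making this sum look more extreme, and the other by making it look more typical. Appendix D shows that the seller cannot cheaply deter both.

## 6. Conclusion

We characterized the minimax revenue loss of robust dynamic mechanisms, up to powers of $\log(1/\Delta)$, for every horizon and every level of patience. Allowing many items per stage does not change the answer.

Several questions remain. Our results concern one buyer, and we do not claim that the mechanism can be computed efficiently. The hard instance has atoms and a buyer who weights a block of stages equally, so it does not rule out smaller losses under a density bound or strictly geometric discounting. It would also be useful to extend the balance lottery to competing buyers and to valuations that are correlated over time.

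## References

Agrawal, S., Daskalakis, C., Mirrokni, V., and Sivan, B. Robust repeated auctions under heterogeneous buyer behavior. In *EC*, 2018.

Amin, K., Rostamizadeh, A., and Syed, U. Learning prices for repeated auctions with strategic buyers. In *NIPS*, 2013.

Ashlagi, I., Daskalakis, C., and Haghpanah, N. Sequential mechanisms with ex-post participation guarantees. In *EC*, 2016.

Balcan, M.-F., Blum, A., Hartline, J. D., and Mansour, Y. Reducing mechanism design to algorithm design via machine learning. *Journal of Computer and System Sciences*, 74(8), 2008.

Braverman, M., Schneider, J., and Weinberg, S. M. Prior-free dynamic mechanism design with limited liability. arXiv:2103.01868, 2021.

Brustle, J., Cai, Y., and Daskalakis, C. Multi-item mechanisms without item-independence: Learnability via robustness. In *EC*, 2020.

Deng, Y., Lahaie, S., and Mirrokni, V. A robust non-clairvoyant dynamic mechanism for contextual auctions. In *NeurIPS*, 2019.

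Deng, Y., Lahaie, S., and Mirrokni, V. Robust pricing in dynamic mechanism design. In *ICML*, 2020.

Giles, M. B. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

Golrezaei, N., Javanmard, A., and Mirrokni, V. Dynamic incentive-aware learning: Robust pricing in contextual auctions. In *NeurIPS*, 2019.

Hart, S. and Nisan, N. The root of revenue continuity. arXiv:2507.15735, 2025.

McLeish, D. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 17(4), 2011.

Mertens, J.-F. and Zamir, S. The maximal variation of a bounded martingale. *Israel Journal of Mathematics*, 27, 1977.

Mirrokni, V., Paes Leme, R., Tang, P., and Zuo, S. Optimal dynamic mechanisms with ex-post IR via bank accounts. arXiv:1605.08840, 2016.

Rhee, C.-H. and Glynn, P. W. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5), 2015.

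Rochet, J.-C. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16(2), 1987.

# Appendix

## A. Helper Lemmas

### A.1. Proof of Lemma 2.3

Prices fall by at most $\lambda a_t$, which gives the first claim. Let $(x,p)$ be an optimal option for $v$ that attains $w_{\mathcal M}(v)$, and let $(x',(1-\lambda)p')$ be optimal for $v'$ in $\mathcal M'$. Then $v\cdot(x'-x)\le p'-p$ and $v'\cdot(x'-x)\ge(1-\lambda)(p'-p)$. Hence

$$\lambda\,v\cdot(x'-x)\ge-(v'-v)\cdot(x'-x)\ge-2\|v-v'\|_\infty.$$

Finally, $v'\cdot x'\ge v\cdot x'-\|v-v'\|_\infty$. □

### A.2. Sums of Uniform Variables

**Lemma A.1.** *Let $M$ be a sum of $N\ge1$ independent uniform variables on $[-1/2,1/2]$, and let $\psi(M)=\min\{1,|M|/\sqrt N\}$. There are absolute constants $c_0,c_1>0$ such that $\mathrm{Cov}(\psi(M),|M|)\ge c_0\sqrt N$, and such that $\mathbb E|M+\delta|-\mathbb E|M|$ is nonnegative for all $\delta$ and is at least $c_1\sqrt N$ when $|\delta|\ge c_0\sqrt N/4$.*

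*Proof.* The covariance divided by $\sqrt N$ is positive for each $N$, because both variables are nonconstant nondecreasing functions of $|M|$. By the central limit theorem and bounded second moments, it converges to the corresponding Gaussian covariance, which is positive. This gives $c_0$.

By symmetry, $\mathbb E|M+\delta|-\mathbb E|M|=\mathbb E(|\delta|-|M|)^+\ge0$. When $|\delta|\ge c_0\sqrt N/4$, this is at least $(c_0\sqrt N/8)\Pr[|M|\le c_0\sqrt N/8]$. The probability is positive for each $N$ and has a positive limit. □

## B. Omitted Proofs of Section 3

### B.1. Proof of Lemma 3.2

We use backward induction. The menu $\{(0,0)\}$ gives the lower bound on $V_t$, and Jensen's inequality for $V_T$ gives the upper bound. A Minkowski convex combination of two menus is a menu, and its $u$ and $w$ are the corresponding convex combinations. Hence (1) preserves concavity.

Let $\Gamma_t(z)=V_t(-R\ln z)$ for $z>0$. The function $\Gamma_T$ is linear. By (1), $\Gamma_{t-1}$ is a supremum of averages of functions $z\mapsto w+\Gamma_t(cz)$ with $c>0$. So every $\Gamma_t$ is convex. It is bounded above by $T$ and is therefore nonincreasing, which makes $V_t$ nondecreasing.

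Convexity of $\Gamma_t$ implies that the left derivative of $V_t$ is at most its right derivative. Concavity of $V_t$ implies the reverse. Thus $V_t$ is differentiable, and continuously so because it is concave.

With $z=e^{-y/R}$, we have $RV_t'(y)=-z\Gamma_t'(z)$. Since $-\Gamma_t'$ is nonincreasing, $e^{y/R}V_t'(y)$ is nondecreasing in $y$. Finally, $-z\Gamma_t'(z)\le\Gamma_t(0+)-\Gamma_t(z)\le T-V_t(y)$. □

### B.2. Proof of Lemma 3.3

For $y<0$, Lemma 3.2 gives $V_0(y)-y\le T-T/\Delta$. At $y=R\ln(1/\Delta)$ the value is at least $-T-R\ln(1/\Delta)$, which is larger. Also $V_0(y)-y\le T-y$. Hence a maximizer $y_0\ge0$ exists.

Fix a benchmark mechanism for $F$. For a history of $t$ truthful reports, let $\xi_t\ge0$ be the buyer's conditional expected total utility, and let $W_t\in[0,T]$ be the conditional expected welfare after stage $t$. The revenue is $W_0-\xi_0$. Set

$$r_t=R\ln\frac1{\Delta\lambda}+2\lambda\sum_{s>t}a_s.$$

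Then $V_t(y)\ge-R$ whenever $y\ge r_T$. We claim that, for every history and every $z\in[0,R]$,

$$V_t(\xi_t+r_t+z)\ge\frac zR\,W_t-R-4\lambda\sum_{s>t}a_s.\tag{6}$$

This holds at $t=T$. Assume it at $t$, fix a history of length $t-1$, and regard $\xi_t,W_t,x_t$ as functions of the next report. Let $u(v)=\xi_t(v)-\xi_t(0)$. Incentive compatibility and independence give

$$u(v)\ge u(v')+(v-v')\cdot x_t(v')\qquad\text{for all }v,v'.$$

Setting $v$ or $v'$ to zero shows that $0\le u(v)\le v\cdot x_t(v)$. So the closure of the set of options $(x_t(v),\,v\cdot x_t(v)-u(v))$, together with $(0,0)$, is a menu $\mathcal M$. It has $u_{\mathcal M}=u$ and $w_{\mathcal M}(v)\ge v\cdot x_t(v)$.

Use the discounted menu $\mathcal M'$ in (1) at $y=\xi_{t-1}+r_{t-1}+z$. Couple $v$ and $\hat v$ as in Assumption 2.1, and let $d=\|v-\hat v\|_\infty$. We have $\xi_{t-1}=\xi_t(0)+\mathbb Eu(v)$ and $\hat{\mathbb E}u_{\mathcal M'}\le\mathbb Eu(v)+2\lambda a_t$. The next state $\hat y$ therefore satisfies

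$$\hat y\ge\xi_t(0)+u(\hat v)+r_t+z\ge\max\{r_T,\ \xi_t(v)+r_t+z-d\}.$$

It follows that

$$V_t(\hat y)\ge\frac{z-d}R\,W_t(v)-R-4\lambda\sum_{s>t}a_s,$$

by (6) if $d\le z$, and by $V_t(\hat y)\ge-R$ otherwise. Add the stage welfare, apply Lemma 2.3, and take expectations. The terms involving $d$ cost at most $(3/\lambda+T/R)\Delta a_t\le4\lambda a_t$. This proves (6) at $t-1$.

Taking $t=0$ and $z=R$ gives $V_0(y_0)-y_0\ge W_0-\xi_0-r_0-6R$, and $r_0=O(KR)$. □

### B.3. Proof of Lemma 3.5

Let $q=q^t(y)$ with $y\ge0$. Concavity and (2) give

$$1\le q_{j+1}\le q_j\le f_t'(y)\le S,\qquad q_j\ge(1-2^{j-1})f_t'(y).$$

In particular, $q_0\ge f_t'(y)/2$. Let $\kappa_j=(q_j-q_{j+1})/q_0$ for $-K-1\le j\le K$, and let $\kappa_j=0$ otherwise. Then $0\le\kappa_j\le2\min\{1,2^j\}$ and $\|\kappa\|_1\le2$.

(a) Differentiating gives

$$\frac{\partial_j\phi(q)}R=4\min\{1,2^j\}-2\kappa_j+2\kappa_{j-1}+\mathbf 1\{j=0\}\Big(\ln\frac S{q_0}+\|\kappa\|_2^2\Big).$$

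This lies between $0$ and $8\min\{1,2^j\}+\mathbf 1\{j=0\}(\ln S+4)$. Since $\ln S\le K/2$,

$$1+\sum_j\frac{\partial_j\phi(q)}{h_j}\le8K+29+\ln S\le10K.$$

All terms of $\phi$ except the first are homogeneous of degree one, and so $\phi(q)-\nabla\phi(q)\cdot q=Rq_0\ge0$. At $y_0$ we have $f_0'(y_0)=2$. All coordinates of $q^0(y_0)$ thus lie in $[1,2]$, which gives $\phi(q^0(y_0))=O(KR)$.

(b) Define $\bar\kappa$ from $\bar q$ in the same way, and let $\nu=\ln(\bar q_0/q_0)$. Direct calculation gives

$$\bar\phi(q)-\phi(q)=Rq_0\big[e^\nu-1-\nu+\|\kappa-\bar\kappa\|_2^2\big].$$

Since $|\nu|\le K$, we have $e^\nu-1-\nu\ge\nu^2/(2+|\nu|)\ge\nu^2/(3K)$. The number $q_j/q_0-1$ is, up to sign, a sum of consecutive coordinates of $\kappa$. Hence

$$\Big|\ln\frac{q_j+q_0}{\bar q_j+\bar q_0}\Big|\le|\nu|+\Big|\frac{q_j}{q_0}-\frac{\bar q_j}{\bar q_0}\Big|\le|\nu|+\sqrt{2K+2}\,\|\kappa-\bar\kappa\|_2.$$

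The square of the right side is at most $6K$ times the bracket above. Now use $q_0\ge f_t'(y)/2$. □

### B.4. Proof of Lemma 3.6

(a) The menu $\mathcal M^*$ is nearly optimal at $y$ and is feasible at $y+h_j$. Thus

$$V_{t-1}(y)\le\hat{\mathbb E}[w^*+V_t(y^\circ)]+\Delta a_t,\qquad V_{t-1}(y+h_j)\ge\hat{\mathbb E}[w^*+V_t(y^\circ+h_j)].$$

Subtracting gives $\hat{\mathbb E}q_j^t(y^\circ)\le\bar q_j+\Delta a_t/h_j$. By Lemma 3.5(a), $\hat{\mathbb E}\bar\phi(q^t(y^\circ))\le\phi(\bar q)+(10K-1)\Delta a_t$. Combine this with the first inequality.

(b) We have

$$\Psi'(z)=V_t'(z)+\sum_j\frac{\partial_j\phi(\bar q)}{h_j}\big(V_t'(z)-V_t'(z+h_j)\big)\in[V_t'(z),\,10KV_t'(z)].$$

By Lemma 3.5(a), $\bar\phi$ is nonnegative on nonnegative vectors. So $\Psi(z)\ge0$ implies $V_t(z)\ge0$. Lemma 3.2 then gives $V_t'(z)\le T/R=1/\lambda$.

(c) Let $J=f_t(Y)-\mathbb Ef_t(Z)$, which is nonnegative. Since $\mathbb EZ\le Y$, we have $V_t(Y)-\mathbb EV_t(Z)\le J$. Jensen's inequality gives $\mathbb Ef_t(Z+h_j)\le f_t(Y+h_j)$, and hence $\mathbb Eq_j^t(Z)-q_j^t(Y)\le J/h_j$. By Lemma 3.5(b), $\phi(q^t(Z))$ is bounded above by the tangent at $q^t(Y)$. Part (a) of that lemma now gives $\mathbb E\phi(q^t(Z))-\phi(q^t(Y))\le(10K-1)J$. □

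## C. Omitted Proofs of Section 4

### C.1. Proof of Lemma 4.2

Let $I'$ be an internal child of $I=[l,l+g]$, with left endpoint $l'$. If $\pi(I)=1$, then $\pi(I')\le\pi(I)$. Otherwise $h(I)>g$, so $[l',l'+h(I)/2]\subseteq[l,l+h(I)]$. Thus $h(I)/2$ satisfies (5) for $I'$, and $h(I')\ge h(I)/2$. (This is immediate if $h(I)=h_{-K}$.) Again $\pi(I')\le\pi(I)$. The claims $Z\ge b$ and $\mathbb EZ=l_K$ follow from the definition.

Write $\pi_k=\pi(I_k)$ and $Z_k=b+\sum_{i<k}(l_{i+1}-l_i)/\pi_i$. Since $\pi_k$ is nonincreasing,

$$f(l_K)-\mathbb Ef(Z)=\sum_{k<K}\Big[f(l_{k+1})-f(l_k)-\pi_k\big(f(Z_{k+1})-f(Z_k)\big)\Big].$$

Terms with $\pi_k=1$ vanish. Suppose $\pi_k<1$. Let $k^*$ be the first index with $\pi_{k^*}<1$, and let $i\in[k^*,k]$ maximize $h(I_i)$. For $j\in[k^*,k]$, we have $(l_{j+1}-l_j)/\pi_j\le h(I_j)/(2K)$. Since $Z_{k^*}=l_{k^*}\le l_i$, this gives $Z_{k+1}\le l_i+h(I_i)$. By concavity, (5), and $Y\in I_i$, the $k$-th term is at most

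$$(l_{k+1}-l_k)\big(f'(l_k)-f'(Z_{k+1})\big)\le\frac{|I_i|}2\big(f'(l_i)-f'(l_i+h(I_i))\big)\le\frac{\epsilon(Y)}2.$$

Finally, $f(Y)-f(l_K)\le Sa_t2^{-K}\le\epsilon(Y)$ by (4). The total is at most $(K/2+1)\epsilon(Y)\le K\epsilon(Y)$. □

### C.2. Proof of Lemma 4.3

Write $\beta=\beta_t$. We show that the sum over internal nodes satisfies

$$\sum_I\frac{\pi(I)}{|I|}=O(K^6)\cdot\min\Big\{\frac1{\lambda R},\ \frac1{\sqrt{\beta R}}\Big\}.\tag{7}$$

**Exceptional nodes.** There are at most $2^{K+1}$ internal nodes, so those with $h(I)=h_K$ contribute at most $2K/R$.

Call $I=[l,l+g]$ *steep* if $f'(l)>2f'(l+g)$. By (2), a steep node has $g>R/2$. Each level splits into two families of intervals with disjoint interiors, and each family has at most $\log_2S\le K$ steep nodes. So steep nodes contribute at most $4K^2/R$. Both contributions are within (7), since $\lambda\le1$ and $\beta\le2R$.

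**Remaining nodes.** Let $I=[l,l+g]$ be any other internal node, and write $h=h(I)$. Let $\eta=h_j$ be the smallest scale with $h_j\ge2h+g$. It exists because $2h\le h_K$ and $g\le T\le h_K$. Since $\eta\le6\max\{h,g\}$,

$$\pi(I)/g\le6K/\eta.\tag{8}$$

Define the nonincreasing function

$$\Theta_j(z)=\ln\frac{q_j^t(z)+q_0^t(z)}{\bar q_j+\bar q_0}.$$

Let $z_I$ minimize $\epsilon$ on $I$, and put $\tau_I=\beta+R\,\Theta_j(z_I)^2$ and $Q=240K^3$. Since $I$ is not steep, (4) and Lemma 3.5(b) give $\epsilon(z_I)\ge f'(l)\tau_I/Q$. The scale $2h$ violates (5). Together with (2), this yields

$$\frac\eta R\ \ge\ 1-\frac{f'(l+2h)}{f'(l)}\ \ge\ \frac{\tau_I}{Qg}.\tag{9}$$

**First bound.** By (8) and (9), $\pi(I)/g\le6KQg/(\beta R)$. The lengths at one level sum to at most $2a_t$, and $\beta\ge\lambda a_t$. The total is therefore at most $12K^2Q/(\lambda R)$.

**Second bound.** Fix a level, a scale $\eta=h_j$, and $\tau=2^i\beta$ with $i\ge0$ an integer. Let $I^1,\dots,I^n$, listed from left to right, be the remaining nodes with this level and scale and with $\tau\le\tau_I<2\tau$. Assume $n\ge1$. From (9) and $g\le\eta$ we get $1/\eta\le\sqrt{Q/(\tau R)}$.

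To each node $[l,l+g]$ among $I^4,\dots,I^n$, assign the cell $[l-g/2,l]$. These cells have disjoint interiors and lie between $z_{I^1}$ and $z_{I^n}$. For $z$ in such a cell, $[z,z+\eta]$ contains $[l,l+2h]$. Since $q_0^t$ is nonincreasing and $q_j^t+q_0^t\le2f'$, inequality (9) gives

$$-\Theta_j'(z)\ge\frac{f'(z)-f'(z+\eta)}{2\eta f'(z)}\ge\frac{\tau}{2Qg\eta}.$$

So $\Theta_j$ falls by at least $\tau/(4Q\eta)$ on each cell. At $z_{I^1}$ and $z_{I^n}$, its absolute value is at most $\sqrt{2\tau/R}$. Therefore $(n-3)\tau/(4Q\eta)\le2\sqrt{2\tau/R}$, and

$$\frac n\eta\le\frac3\eta+\frac{12Q}{\sqrt{\tau R}}\le\frac{15Q}{\sqrt{\tau R}}.$$

Apply (8) and sum over the geometric sequence of values of $\tau$, the $2K+3$ scales, and the $K$ levels. The result is $O(K^3Q/\sqrt{\beta R})$, which proves (7).

**Total weight.** The total weight is $32\Delta A_t$ times the sum in (7). Using $A_t\le T$ and $\beta\ge\lambda A_t/H$, it is $O(K^6)\min\{\Delta/\lambda^2,\Delta\sqrt H/\lambda\}$. If $\rho=\Delta^{1/3}$, the first term of the minimum equals $\lambda/K^{12}$. Otherwise the second equals $\lambda/K^8$. So the weight is $O(\lambda/K^2)$, which is at most $\lambda$ for small $\Delta$. □

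### C.3. Proof of Lemma 4.5

Whatever the buyer answers, the transfer $Z-l_K$ has mean zero. Her option does not affect the next balance, and $\mu>0$. So a best response selects an optimal option. Accepting test $i$ then adds $\alpha_i(Y-\theta_i)$ to her stage utility, where $Y=Y(v_t)$.

Her largest possible stage utility, averaged over $\omega$, is therefore $c_t+\bar u(v_t)-\hat{\mathbb E}\bar u$. By Lemma 4.3, $\bar u$ is 1-Lipschitz. Under $F_t$, this largest utility thus has expectation in $[c_t-\Delta a_t,c_t+\Delta a_t]$. When nothing is sold, her utility is exactly $c_t$. This proves the second claim.

It follows that, at every balance, her optimal utility after stage $t$, divided by $\gamma_t$, is within $\sum_{s>t}(\gamma_s/\gamma_t)\Delta a_s$ of $\sum_{s>t}(\gamma_s/\gamma_t)c_s$. The upper bound holds for every strategy, and the lower bound is attained or exceeded by maximizing each stage's utility. Her continuation values at any two balances therefore differ by at most $D_t$.

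Suppose that a test at a node $I=[l,l+g]$ on her path has $|Y-\theta_i|>g/8$ and is answered against the sign of $Y-\theta_i$. Reversing this answer raises her stage utility by more than $\alpha_ig/8=D_t\pi(I)$. The old and new paths agree up to $I$. By the monotonicity in Lemma 4.2, they give the same $Z$ when $\omega>\pi(I)$. Her expected continuation value falls by at most $D_t\pi(I)$, contradicting optimality.

Now suppose $Y\in I$. Accepting the upper test implies $Y\ge l+g/2$. Accepting only the lower test implies $Y\in[l+g/4,l+3g/4]$. Rejecting both implies $Y\le l+g/2$. In each case the chosen child contains $Y$, so $Y\in I_K$ by induction. □

### C.4. Proof of Lemma 4.6

Cumulative utility equals the balance initially. If $V_{t-1}(y)<0$, then $\Phi_{t-1}^+(y)=0$ and both claims are immediate for stage $t$. Assume $V_{t-1}(y)\ge0$.

**The surcharge rarely excludes the buyer.** By Lemma 3.2, with probabilities taken under $\hat F_t$,

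$$-\Delta a_t\le\hat{\mathbb E}[w^*+V_t(y^\circ)]\le T-(T/\Delta)\Pr[y^\circ<0].$$

Since $u^*<\sigma$ implies $y^\circ<0$, we get $\Pr[u^*<\sigma]\le2\Delta$. Before its prices are discounted, the modified menu has utility $(u^*-\sigma)^+$ and welfare at least $w^*\mathbf 1\{u^*\ge\sigma\}$. Also $b=y-\hat{\mathbb E}u^*+\sigma+\beta_t$. Lemma 2.3 therefore gives

$$Y(v)\ge y^\circ(v)+\beta_t,\qquad \hat{\mathbb E}u\le\hat{\mathbb E}u^*-\sigma+2\lambda a_t.\tag{10}$$

Together with Assumption 2.1 and $\mu\ge1-\lambda$, it also gives

$$\mathbb E[v_t\cdot x_t]\ge\hat{\mathbb E}w^*-(2\Delta+3\Delta/\lambda+\lambda)a_t.\tag{11}$$

**Participation.** We have $\bar u\le u$, and the accepted tests contribute at least $-\lambda a_t$ to the buyer's utility. By (10), her stage utility before the lottery is at least

$$u(v_t)-2\lambda a_t-\hat{\mathbb E}u+c_t\ge u(v_t)-\hat{\mathbb E}u^*+\sigma+\beta_t=Y-y.$$

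If her cumulative utility was at least $y$, it is now at least $Y+Z-l_K\ge Z$, since $Y\in I_K$.

**Potential.** Fix $v_t$. By Lemma 3.6(c), Lemma 4.2, and (4),

$$\mathbb E_\omega\Phi_t(Z)\ge\Phi_t(Y)-10K^2\epsilon(Y)=\Psi(Y)-\beta_tV_t'(Y)-\beta_t.$$

Lemma 3.6(b) and concavity of $V_t$ give $\Psi(Y)-\beta_tV_t'(Y)\ge\Psi(Y-\beta_t)$. By (10), this is at least $\Psi(y^\circ(v_t))$. Hence $\mathbb E_\omega\Phi_t^+(Z)\ge\Psi^+(y^\circ(v_t))-\beta_t$.

The function $\Psi^+(y^\circ(\cdot))$ is $(10K/\lambda)$-Lipschitz, so Assumption 2.1 gives

$$\mathbb E\Phi_t^+(Z)\ge\hat{\mathbb E}\Psi(y^\circ)-\beta_t-10K\Delta a_t/\lambda.$$

Add (11), apply Lemma 3.6(a), and use $\Delta\le\lambda^2/K^8$. We obtain

$$\mathbb E[v_t\cdot x_t+\Phi_t^+(Z)]\ge\Phi_{t-1}(y)-\beta_t-2\lambda a_t.$$

The left side is nonnegative, so $\Phi_{t-1}$ can be replaced by $\Phi_{t-1}^+$. □

## D. Proof of Theorem 5.1

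The notation in this appendix is independent of Sections 3 and 4.

### D.1. The Instance

Let

$$N=\min\{H,\,T-1,\,\lfloor\Delta^{-2/3}\rfloor\},\qquad d=\Delta N,\qquad B=\min\{N,\,2\sqrt{N\ln(1/\Delta)}\}.$$

Then $d\le1/2$, $B\ge1$, and $N\ge\frac12\min\{H,\Delta^{-2/3}\}$.

Number the last $N+1$ stages $1,\dots,N+1$ and give them weight one. Any earlier stages have value zero and total scale at most $N$, and their weights grow by a factor $e$ with each step backward. Assumption 2.2 holds because $N\le H$.

For $t\le N$, let $a_t=3/2$ and $v_t=1+n_t$, where $n_t$ is uniform on $[-1/2,1/2]$. Write $M=\sum_tn_t$. The last stage has scale $7N$. Under $F^\theta$, for $\theta=\pm1$, its value is uniform on

$$r_1=\tfrac94B+\theta d,\qquad r_2=\tfrac{15}4B-\theta d,\qquad r_3=\tfrac{27}4B.$$

The estimate corresponds to $\theta=0$, so the required coupling exists. The scales sum to at most $10N$. We may rescale them to sum to $T$, so it suffices to prove a loss of

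$$\Omega\big(\Delta^{1/2}N^{5/4}/\ln^{1/4}(1/\Delta)\big).\tag{12}$$

Terms of order $d$ are negligible compared with (12) when $\Delta$ is small.

If the last item is allocated with probability $z_i$ at value $r_i$, write $\zeta=B(z_1+1-z_2)$. We will use two estimates:

$$\big|\tfrac23(r_2-r_1)z_1+\tfrac13(r_3-r_2)z_2-B(z_1+z_2)\big|\le2d,\tag{13}$$

$$\big|\tfrac13(r_1z_1+r_2z_2+r_3)-B(z_1+z_2)-\tfrac52B+\tfrac14\zeta\big|\le d.\tag{14}$$

Let $\Pi=N+\frac52B-\frac14\mathbb E|M|$.

**Lemma D.1.** *$\mathrm{OPT}(F^\theta)\ge\Pi-O(d)$.*

*Proof.* Pay the buyer $B+2d$ and start a counter at $\xi=B$. At stage $t\le N$, if $\xi\ge1$, allocate the item, charge $1$, and add the bid minus $1$ to $\xi$. Otherwise do nothing.

At the last stage, let $z_2=\min\{1,\xi/B\}$ and $z_1=\min\{1,(\xi/B-1)^+\}$. Post the prices $r_1,r_2,r_3$ with weights $z_1,\ z_2-z_1,\ 1-z_2$, and charge the buyer's expected surplus as a fee. By (13), the fee is at most $\xi+2d$, so the mechanism is ex-post IR. Each stage is truthful and gives expected utility zero after every history. Hence truthful reporting is a best response.

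Suppose that all partial sums of the $n_t$ lie in $[-B/2,B/2]$. Then all early items are allocated, since either $B\ge2$ or $B=N=1$. Moreover, $B(z_1+z_2)=B+M$ and $\zeta=|M|$. By (14), the conditional welfare is at least $N+\frac72B+2M-\frac14|M|-d$.

This event is certain if $B=N$. Otherwise, Hoeffding's maximal inequality bounds its failure probability by $2e^{-B^2/(2N)}=2\Delta^2$, which costs $O(N\Delta^2)=O(d)$. Subtracting the buyer's expected utility $B+2d$ proves the lemma. □

### D.2. Structure of Nearly Optimal Mechanisms

Fix a mechanism and ex-post IR best responses for the two types. Let $\ell>0$ be any number such that both revenues are at least $\Pi+3d-\ell$. By Lemma D.1, it suffices to prove that $\ell$ is at least (12).

For type $\theta$, let $x_t^\theta$ be the expected allocation at stage $t\le N$ given $n_{\le t}$. Let $z_i^\theta$ be the expected last allocation given $n_{\le N}$ and the value $r_i$, and define $\zeta^\theta$ accordingly. Put $X^\theta=\sum_{t\le N}\mathbb E[1-x_t^\theta]$.

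**Lemma D.2.** *For each $\theta$, $X^\theta\le4\ell$, and there is a constant $\delta^\theta$ such that*

$$\mathbb E\big|\zeta^\theta-|M+\delta^\theta|\big|+\big(\mathbb E|M+\delta^\theta|-\mathbb E|M|\big)\le4\ell.$$

*Proof.* We omit $\theta$. Let $\xi_t$ be the expected total utility given $n_{\le t}$. From stage $t$ onward, the buyer can act as though $n_t$ had a different value. Since the remaining weights are equal, $\xi_t$ is convex in $n_t$ with subgradient $x_t$. Consequently,

$$\xi_t-\xi_{t-1}=n_t-\big(J_t-\mathbb E[J_t\mid n_{<t}]\big),\qquad J_t=\int_{-1/2}^{n_t}\big(1-x_t(n_{<t},n)\big)\,dn.$$

Both $J_t$ and its conditional mean lie in $[0,\mathbb E[1-x_t\mid n_{<t}]]$. Thus $\xi_N=\xi_0+M-M'$ with $\mathbb E|M'|\le X$.

Given $n_{\le N}$, let $U_i$ be the expected total utility at last value $r_i$. Ex-post IR gives $U_1\ge0$, and optimality gives $U_{i+1}\ge U_i+(r_{i+1}-r_i)z_i$. By (13),

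$$\sigma:=\xi_N-B(z_1+z_2)+2d\ge0.$$

Early values are at least $1/2$, so the expected early welfare is at most $N-X/2$. By (14), the revenue is at most

$$N+\tfrac52B+3d-\tfrac12X-\tfrac14\mathbb E\zeta-\mathbb E\sigma.$$

Let $\delta=\xi_0+2d-B$. Then $\zeta\ge|B(z_1+z_2)-B|=|M+\delta-M'-\sigma|$, and so

$$\chi:=\zeta-|M+\delta|+|M'|+\sigma\ge0.$$

Substituting for $\zeta$ in the revenue bound gives

$$X+3\,\mathbb E\sigma+\mathbb E\chi+\big(\mathbb E|M+\delta|-\mathbb E|M|\big)\le4\ell.$$

All four terms are nonnegative. The lemma follows from $\big|\zeta-|M+\delta|\big|\le\chi+|M'|+\sigma$. □

### D.3. A Profitable Deviation

Take $c_0,c_1,\psi$ from Lemma A.1. If $\ell\ge\min\{c_0/32,c_1/4\}\sqrt N$, then (12) follows from $N\le\Delta^{-2/3}$. Assume otherwise. Lemmas A.1 and D.2 then give $|\delta^\theta|\le c_0\sqrt N/4$. Define

$$\varepsilon=\frac{16\ell}{c_0\sqrt N}\le\frac12,\qquad g=\varepsilon\big(\psi(M)-\mathbb E\psi(M)\big).$$

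We have $\mathbb Eg=0$ and $|g|\le\varepsilon$. The same two lemmas give

$$\mathbb E[g\zeta^\theta]\ge\varepsilon\big(c_0\sqrt N-|\delta^\theta|-4\ell\big)\ge8\ell,\qquad\big|\mathbb E\zeta^\theta-\mathbb E|M|\big|\le4\ell.\tag{15}$$

Let

$$g_t=\mathbb E[g\mid n_{\le t}],\qquad G_t=\int_{-1/2}^{n_t}\big(g_t(n_{<t},n)-g_{t-1}\big)\,dn.$$

Since $g$ is $(\varepsilon/\sqrt N)$-Lipschitz in each coordinate, $|g_t-g_{t-1}|$ and $|G_t|$ are at most $\varepsilon/\sqrt N$. Also $G_t=0$ at $n_t=\pm1/2$.

For $s,\theta\in\{\pm1\}$, consider the following deviation of type $s$. She runs the strategy of type $\theta$ on fabricated values $1+n_t$. On seeing her true value $v_t$, she chooses $n_t$ to solve

$$v_t=1+n_t+\frac{s\,G_t}{1+s\,g_{t-1}}.$$

As a function of $n_t$, the right side increases from $1/2$ to $3/2$, with derivative $(1+sg_t)/(1+sg_{t-1})$. Hence the solution is unique, and the fabricated vector has density $1+sg$. At the last stage, if she has her $i$-th value, she acts as type $\theta$ does at its $i$-th value.

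Below, expectations are taken under the uniform law of $n_{\le N}$, with the density written explicitly. Average the weighted utilities of the four deviations. The densities $1+g$ and $1-g$ average to one. If allocations were valued at the fabricated values, the average would therefore equal the average utility of the two best responses. No deviation is profitable, so the average correction from using the true values is at most zero. We now compute this correction.

**Last stage.** The true value minus the fabricated value is $(s-\theta)d$, $-(s-\theta)d$, or $0$ at the three support points. By (15), the average correction is

$$\frac14\sum_{s,\theta}\mathbb E\Big[(1+sg)\,\frac{(s-\theta)d}3\,(z_1^\theta-z_2^\theta)\Big]=\frac d{6B}\sum_\theta\mathbb E\big[(g-\theta)\zeta^\theta\big]\ge\frac{4d\ell}{3B}.$$

**Early stages.** At stage $t\le N$, the average correction is

$$\frac14\sum_{s,\theta}\mathbb E\Big[(1+sg_t)\,\frac{sG_t}{1+sg_{t-1}}\,x_t^\theta\Big]=\frac12\sum_\theta\mathbb E\Big[\frac{G_t\,(g_t-g_{t-1})}{1-g_{t-1}^2}\,x_t^\theta\Big].$$

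The last fraction has absolute value at most $4\varepsilon^2/(3N)$. Its mean given $n_{<t}$ is zero, because its numerator is the derivative of $G_t^2/2$ in $n_t$. We may therefore replace $x_t^\theta$ by $x_t^\theta-1$. Summing over $t$ and using $X^\theta\le4\ell$, the early corrections total at least $-16\varepsilon^2\ell/(3N)$.

Since the total correction is at most zero,

$$\frac dB\le\frac{4\varepsilon^2}N=\frac{1024\,\ell^2}{c_0^2N^2}.$$

Thus $\ell\ge(c_0/32)N\sqrt{d/B}$. Substituting $d=\Delta N$ and $B\le2\sqrt{N\ln(1/\Delta)}$ gives (12). □
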